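\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\bw{\mathbf{w}}
\def\bg{\mathbf{g}}
\def\bh{\mathbf{h}}
\def\bu{\mathbf{u}}
\def\bm{\mathbf{m}}
\def\be{\boldsymbol{\varepsilon}}
\def\bD{\boldsymbol{\Delta}}
\def\bphi{\boldsymbol{\phi}}
\def\brho{\boldsymbol{\rho}}
\def\bxi{\boldsymbol{\xi}}
\def\etab{\boldsymbol{\eta}}

\title{Robust Asynchronous Stochastic Gradient-Push:\\
A Short Proof of Network-Independent Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $F=\sum_{i=1}^n f_i$ from noisy gradients over a directed network in which nodes update asynchronously and messages may be delayed or lost. Spiridonoff, Olshevsky and Paschalidis showed that their Robust Asynchronous Stochastic Gradient-Push method matches the centralized mean-square error bound up to a term of order $k^{-3/2}$. We give a short, self-contained proof of this theorem. The network is handled by coupling two randomly routed tokens, and a single scalar inequality gives both the stability of the iterates and their rate. The proof needs only that (i) the noise has bounded variance, (ii) the sum $F$ is strongly convex, and (iii) each $f_i$ has a Lipschitz gradient. The original hypotheses of bounded noise and of strong convexity at every node are therefore unnecessary.
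\end{abstract}

\section{Introduction}

When a learning or estimation task is spread over many machines, one would like the unreliability of the links between them to cost as little as possible. The usual model for this question is the problem
\begin{equation}\label{eq:problem}
\min_{\bz\in\R^d}F(\bz):=\sum_{i=1}^n f_i(\bz),
\end{equation}
in which node $i$ can sample noisy gradients of $f_i$ and learns about the other functions only through messages.

\citet{sop} proved that, for smooth strongly convex functions, the cost is asymptotically nil, even with one-way links, delays, losses and asynchrony. The estimate $\bz_i(k)$ held by node $i$ at iteration $k$ of their Robust Asynchronous Stochastic Gradient-Push (RASGP) method satisfies
\begin{equation}\label{eq:intro}
\E\,|\bz_i(k)-\bz^*|^2\le\frac{L_u\sigma^2}{\mu^2k}+O\!\left(\frac1{k^{3/2}}\right).
\end{equation}
Here $\bz^*$ is the minimizer of $F$, $\mu$ is its modulus of strong convexity, $\sigma^2$ is the sum of the noise variances, and $L_u$ bounds the time between two updates of a node. The first term is the standard bound for a centralized method that queries all $n$ gradients once every $L_u$ iterations. Our purpose is to give a simple proof of \eqref{eq:intro}.

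\subsection{Literature review}

Push-sum averaging is due to \citet{kempe}. Its perturbed form was analyzed and applied to optimization by \citet{no15,no16}, and \citet{hadjicostis} made it robust to losses by transmitting running sums.

The only proof of \eqref{eq:intro} known to us is the original one, which has three stages. First, the protocol is rewritten on a graph with virtual nodes, and the ratios at those nodes are shown to contract, with special care for nodes of zero weight. Second, the iterates are shown to be bounded with probability one, using a lemma of \citet{no16}; this is where bounded noise and strong convexity of each $f_i$ enter. Third, a perturbed stochastic gradient recursion is analyzed. In all, the argument uses 27 auxiliary statements and an appendix.

Virtual nodes are also used by \citet{assran} and \citet{tian}, who study asynchronous methods with exact gradients, and by \citet{gerencser}, who obtain almost sure rates for running-sum averaging. For synchronous, undirected networks, \citet{pu20} sketch a short explanation of network independence. The full analysis in \citet{pu22} allows unbounded noise, but still rests on a separate moment bound that uses strong convexity of each $f_i$. \citet{lin} obtain the order $O(1/k)$ for synchronous stochastic gradient-push by means of absolute probability sequences. Strong convexity of the sum alone is known to suffice for some methods with exact gradients \citep{tian,choi}.

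\subsection{Our Contribution}

We prove \eqref{eq:intro} with the same algorithm, step-size, leading constant and order of remainder. The proof has five short auxiliary statements and invokes no result from the works above. Two changes account for the saving.

The first is to follow the mass instead of the ratios. The fraction of an input that reaches a node is the probability that a randomly routed token is there, and two such tokens meet quickly. This removes the augmented matrices and all ratios at virtual nodes.

The second is to omit the boundedness stage. We measure every error against the largest root-mean-square error $M_k$ that occurred before iteration $k$. The inequality that eventually gives the rate shows first that the current error is $O(M_k/\sqrt k)$, so $M_k$ stops growing. As a result, the noise may be unbounded and the individual $f_i$ may be nonconvex.

Several ingredients are borrowed. The token probabilities are the contribution vectors of \citet{kempe}, and the coupling is the classical one of \citet{doeblin}. That running sums turn losses into delays is the idea behind \citet{hadjicostis}; see also \citet{tian} and \citet{gerencser}. The passage from mixing to Theorem~\ref{thm:push} follows \citet{no15}. From \citet{sop} we keep the auxiliary sequence $\bw(k)$, the telescoping with weight $k^2$, and the use of a crude rate to obtain the sharp one. Bounding a running maximum in terms of itself is a small-gain argument, of the kind used for linear rates by \citet{nos17} and \citet{tian}.

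\subsection{Organization of this paper}

Section~\ref{sec:push} treats the communication protocol with arbitrary inputs. Section~\ref{sec:opt} takes these inputs to be gradient steps, and states and proves the main theorem. Section~\ref{sec:conc} concludes.

\subsection{Notations and definitions}

The nodes $1,\dots,n$ form a directed graph $\G$, in which node $i$ has out-degree $d_i^+$. Iterations are numbered $k=0,1,\dots$. For a variable stored at a node, the argument $k$ denotes its value at the \emph{start} of iteration $k$. The \emph{schedule} records which nodes wake up in each iteration, and whether and when each message arrives. We write $|\cdot|$ for the Euclidean norm and $\|X\|:=(\E|X|^2)^{1/2}$ for the $L^2$ norm of a random vector.

\section{Push-sum with delays and link failures}\label{sec:push}

Node $i$ holds a \emph{mass} $\bm_i=(\bx_i,y_i)\in\R^d\times\R$ and an estimate $\bz_i=\bx_i/y_i$. It also stores the running sum $\bphi_i$ of what it has sent. For each in-neighbor $j$, it stores the newest running sum $\brho_{ij}$ received from $j$, with its timestamp $\kappa_{ij}$. Algorithm~\ref{alg:push} is the perturbed protocol of \citet{sop}. They apply the updates of Line~\ref{line:receive} in one batch per iteration, which gives the same iterates because the increments telescope.

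\begin{algorithm}[h]
\caption{Perturbed Robust Asynchronous Push-Sum}\label{alg:push}
\begin{algorithmic}[1]
\STATE Start from given vectors $\bx_i(0)$, with $y_i=1$, $\bz_i=\bx_i$, $\bphi_i=\brho_{ij}=\mathbf 0$ and $\kappa_{ij}=-1$.
\FOR{$k=0,1,\dots$ and each node $i$ that wakes up in iteration $k$}
\STATE $\bx_i\leftarrow\bx_i+\bD_i(k)$;
\STATE $\bm_i\leftarrow\bm_i/(d_i^++1)$; \quad $\bphi_i\leftarrow\bphi_i+\bm_i$; \quad send $(\bphi_i,k)$ to all out-neighbors; \label{line:split}
\FOR{each message $(\bphi,s)$ in the inbox, with sender $j$}
\STATE if $s>\kappa_{ij}$, set $\bm_i\leftarrow\bm_i+\bphi-\brho_{ij}$, then $\brho_{ij}\leftarrow\bphi$ and $\kappa_{ij}\leftarrow s$; \label{line:receive}
\ENDFOR
\STATE $\bz_i\leftarrow\bx_i/y_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{asm:net}
There are integers $L_{\rm del},L_u\ge1$ and $L_f\ge0$ such that:
\begin{enumerate}
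\item[(a)] $\G$ is strongly connected and has no self-loops.
\item[(b)] A message that is not lost reaches the inbox between $1$ and $L_{\rm del}$ iterations after it is sent.
\item[(c)] Each node wakes up at least once in any $L_u$ consecutive iterations.
\item[(d)] No link loses more than $L_f$ messages in a row.
\end{enumerate}
\end{assumption}

Messages may arrive out of order. Throughout this section we fix one schedule satisfying Assumption~\ref{asm:net}, and we set
\[
D:=L_u(L_f+1)+L_{\rm del}-1,\qquad B:=n(D+L_u),\qquad \gamma:=(n+1)^{-B},\qquad \lambda:=(1-\gamma^2)^{1/B}.
\]
To shorten formulas, we put $\bD_j(k)=\mathbf 0$ when $j$ sleeps, and we count the initial value $\bx_j(0)$ as part of $\bD_j(0)$.

\subsection{Linear formulation}

When node $j$ executes Line~\ref{line:split} in iteration $s$, we regard it as cutting its mass into $d_j^++1$ equal \emph{shares}, keeping one and dispatching one to each out-neighbor. The share dispatched to $i$ is \emph{delivered} in the first iteration at whose end $\kappa_{ij}\ge s$. Until then it is \emph{in transit}. Delivery times depend only on the schedule.

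\begin{lemma}\label{lem:share}
In each iteration, Line~\ref{line:receive} adds to $\bm_i$ exactly the shares delivered to $i$ in that iteration. A share dispatched in iteration $s$ is delivered in one of the iterations $s+1,\dots,s+D$.
\end{lemma}

\begin{proof}
A message from $j$ stamped $s$ carries the sum of the shares that $j$ dispatched to $i$ up to iteration $s$. Hence $\brho_{ij}$ is always the corresponding sum up to iteration $\kappa_{ij}$, and accepting the stamp $s$ adds the shares dispatched in $(\kappa_{ij},s]$. This proves the first claim.

Of the message sent in iteration $s$ and the next $L_f$ messages on that link, at least one is not lost. It is sent by iteration $s+L_fL_u$, arrives at most $L_{\rm del}$ iterations later, and is read after at most $L_u-1$ more. Once it has been read, $\kappa_{ij}\ge s$. No stamp $\ge s$ can be read before iteration $s+1$.
\end{proof}

Now consider a \emph{token} that moves as follows. It stays at its node while the node sleeps. When the node wakes up, the token picks one of the shares uniformly at random. If it picks the kept share, it stays; otherwise it travels with its share until delivery. Its position, which is a node or a share in transit, is a time-inhomogeneous Markov chain. In this section, probabilities refer only to the choices of tokens.

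Let $p_{ij}(k,t)$ be the probability that a token placed at node $j$ at the start of iteration $t$ is at node $i$ at the start of iteration $k$. By Lemma~\ref{lem:share}, the protocol is linear in its inputs, and it splits and transports a unit of mass by the same rule as the distribution of the token. Therefore, for $k\ge1$,
\begin{equation}\label{eq:rep}
\bx_i(k)=\sum_{t=0}^{k-1}\sum_{j=1}^n p_{ij}(k,t)\,\bD_j(t),\qquad\qquad y_i(k)=\sum_{l=1}^n p_{il}(k,0).
\end{equation}

\subsection{Exponential convergence}

The next lemma says that a token forgets where and when it started.

\begin{lemma}\label{lem:mix}
For all nodes $i,j,l$ and all $0\le t\le k$,
\[
p_{ii}(k,0)\ge\gamma\qquad\text{and}\qquad|p_{ij}(k,t)-p_{il}(k,0)|\le2\lambda^{k-t}.
\]
\end{lemma}

\begin{proof}
Both bounds follow from one property:
\begin{quote}
(R)\quad Whatever the position of a token at the start of an iteration, it is at any prescribed node $B$ iterations later with probability at least $\gamma$.
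\end{quote}
Indeed, by Lemma~\ref{lem:share}, a token in transit is at a node within $D$ iterations. A token at a node can be at any chosen out-neighbor within $L_u+D$ iterations, by picking the appropriate share at the next wake-up. It can thus follow a path of at most $n-1$ links to the prescribed node, and pick the kept share from then on. This prescribes at most $B$ choices, each of probability at least $1/n$, and proves (R).

For $k\ge B$, the first bound is (R) applied to the last $B$ iterations. For $k<B$, the token never leaves $i$ with probability at least $n^{-k}\ge\gamma$.

For the second bound, start one token at $j$ at time $t$ and another at $l$ at time $0$. Let them move independently until they are at the same node at the start of an iteration, and together afterwards. Each token has the correct distribution. By (R), in each block of $B$ iterations after time $t$, tokens that have not yet met do so with conditional probability at least $\gamma^2$. The difference to be bounded is at most the probability that they have not met by time $k$, which is at most $(1-\gamma^2)^{\lfloor(k-t)/B\rfloor}\le2\lambda^{k-t}$.
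\end{proof}

\subsection{Perturbed Push-sum}

Let $\bar\bx(k):=\frac1n\sum_{t<k}\sum_j\bD_j(t)$ be the total input before iteration $k$, divided by $n$.

\begin{theorem}\label{thm:push}
Under Assumption~\ref{asm:net}, for every node $i$ and every $k\ge1$, we have $y_i(k)\ge\gamma$ and
\[
|\bz_i(k)-\bar\bx(k)|\le\frac2\gamma\sum_{t=0}^{k-1}\lambda^{k-t}\sum_{j=1}^n|\bD_j(t)|.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:rep} and Lemma~\ref{lem:mix}, $y_i(k)\ge p_{ii}(k,0)\ge\gamma$. Also by \eqref{eq:rep},
\[
\bx_i(k)-y_i(k)\bar\bx(k)=\sum_{t=0}^{k-1}\sum_{j=1}^n\Big(p_{ij}(k,t)-\frac1n\sum_{l=1}^n p_{il}(k,0)\Big)\bD_j(t).
\]
By Lemma~\ref{lem:mix}, each coefficient is at most $2\lambda^{k-t}$ in absolute value. Divide by $y_i(k)$.
\end{proof}

The bound holds for every admissible schedule and every sequence of inputs, with the same $\gamma$ and $\lambda$. It therefore holds on every sample path when the schedule and the inputs are random.

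\section{Robust Asynchronous Stochastic Gradient-Push (RASGP)}\label{sec:opt}

Let $\bg_i(k):=\nabla f_i(\bz_i(k))$. Let $\kappa_i(k)$ be the last iteration before $k$ in which node $i$ woke up, or $-1$ if there is none. Given step-sizes $\alpha(k)$, the RASGP is Algorithm~\ref{alg:push} in which an awake node uses the input
\begin{equation}\label{eq:rasgp}
\bD_i(k)=-\beta_i(k)\big(\bg_i(k)+\be_i(k)\big),\qquad\beta_i(k):=\sum_{t=\kappa_i(k)+1}^k\alpha(t),
\end{equation}
where $\be_i(k)$ is the gradient noise. We put $\beta_i(k):=0$ when $i$ sleeps. Let $\F_k$ be the $\sigma$-field generated by the noise before iteration $k$ and by the events of the schedule up to and including iteration $k$.

\begin{assumption}\label{asm:noise}
Given $\F_k$, the vectors $\be_1(k),\dots,\be_n(k)$ are independent, have mean zero, and satisfy $\E[\,|\be_i(k)|^2\mid\F_k]\le\sigma_i^2$.
\end{assumption}

This covers independent zero-mean noise with variances at most $\sigma_i^2$ under a deterministic or independent schedule. It also lets the schedule depend on past noise.

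\begin{theorem}\label{thm:main}
Suppose that:
\begin{enumerate}
\item Assumptions~\ref{asm:net} and~\ref{asm:noise} hold.
\item $F$ is $\mu$-strongly convex, with $\mu>0$ and minimizer $\bz^*$.
\item Each $\nabla f_i$ is Lipschitz continuous.
\end{enumerate}
Run the RASGP with $\alpha(0)=0$ and $\alpha(k)=n/(\mu k)$ for $k\ge1$, and let $\sigma^2:=\sum_i\sigma_i^2$. Then there is a constant $C$ such that, for every node $i$ and every $k\ge1$,
\[
\E\,|\bz_i(k)-\bz^*|^2\le\frac{L_u\sigma^2}{\mu^2k}+\frac C{k^{3/2}}.
\]
\end{theorem}

If each $f_i$ is $\mu_i$-strongly convex, then the second hypothesis holds with $\mu=\sum_i\mu_i$. Thus Theorem~\ref{thm:main} contains the main theorem of \citet{sop}.

Here and below, $C$ denotes a constant that may change from line to line. It may depend on $n,L_u,L_f,L_{\rm del},\mu,\sigma$, the functions and the initial points, but not on the iteration or the schedule.

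We begin with the step-sizes. If $t\ge1$ and $0\le k-t<L_u$, then $k\le L_ut$, and so $k/t\le1+L_u/t\le1+L_u^2/k$. Let $\nu_i(k):=k-\kappa_i(k)$ if $i$ wakes up in iteration $k$, and $\nu_i(k):=0$ otherwise. Since $k-\kappa_i(k)\le L_u$ always, we have for $k\ge1$
\begin{equation}\label{eq:steps}
\beta_i(k)\le\frac{n\,\nu_i(k)}{\mu k}\Big(1+\frac{L_u^2}k\Big),\qquad\nu_i(k)\le L_u,\qquad\sum_{t=1}^k\nu_i(t)\le k+1,
\end{equation}
where the last bound follows by telescoping.

We compare the nodes with the sequence $\bw(k)$, in which every node is charged for its gradient in every iteration, awake or not:
\begin{equation}\label{eq:w}
\bw(1):=\frac1n\sum_{j=1}^n\bx_j(0),\qquad
\bw(k+1):=\bw(k)-\frac1n\sum_{j=1}^n\big(\alpha(k)\bg_j(k)+\beta_j(k)\be_j(k)\big).
\end{equation}
For $k\ge1$, define
\[
r_k:=\|\bw(k)-\bz^*\|,\qquad M_k:=\max\Big\{1,\ \max_{i}\max_{0\le t<k}\|\bz_i(t)-\bz^*\|\Big\}.
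\]
These numbers are finite by induction on $k$, because $|\bz_i(k)|\le\gamma^{-1}\sum_{t<k}\sum_j|\bD_j(t)|$ by \eqref{eq:rep} and the gradients grow at most linearly. Our first lemma bounds the effect of the network in terms of $M_k$.

\begin{lemma}\label{lem:track}
For every node $i$ and every $k\ge1$, $\ \|\bz_i(k)-\bw(k)\|\le CM_k/k$.
\end{lemma}

\begin{proof}
Let $0\le t<k$. The Lipschitz condition gives $\|\bg_j(t)\|\le CM_k$. Hence $\|\bD_j(t)\|\le CM_k/(t+1)$, by \eqref{eq:rasgp} and \eqref{eq:steps} if $t\ge1$, and because $\bD_j(0)=\bx_j(0)$ if $t=0$. Take $L^2$ norms in Theorem~\ref{thm:push} and use $k\le(t+1)(k-t)$ to get
\[
\|\bz_i(k)-\bar\bx(k)\|\le CM_k\sum_{t=0}^{k-1}\frac{\lambda^{k-t}}{t+1}\le\frac{CM_k}k\sum_{s\ge1}s\lambda^s\le\frac{CM_k}k.
\]
The estimate of a sleeping node does not change. So if $j$ wakes up in iteration $s$, then $\beta_j(s)\bg_j(s)=\sum_{t=\kappa_j(s)+1}^s\alpha(t)\bg_j(t)$. Consequently, $\bar\bx(k)$ and $\bw(k)$ differ only by the steps accrued since the last wake-ups:
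\[
\bar\bx(k)-\bw(k)=\frac1n\sum_{j=1}^n\ \sum_{t=\kappa_j(k)+1}^{k-1}\alpha(t)\bg_j(t).
\]
Only the indices $k-L_u<t<k$ can occur, and $\alpha(t)\le C/k$ for these. Hence $\|\bar\bx(k)-\bw(k)\|\le CM_k/k$, and the triangle inequality finishes the proof.
\end{proof}

In particular,
\begin{equation}\label{eq:crude}
r_t\le\|\bz_1(t)-\bz^*\|+CM_t/t\le CM_{t+1}\qquad(t\ge1).
\end{equation}
The second lemma is the usual computation for stochastic gradient descent, carried out without knowing that $M_k$ is bounded. Write $A:=L_u\sigma^2/\mu^2$.

\begin{lemma}\label{lem:key}
For every $k\ge1$,
\begin{equation}\label{eq:key}
k^2r_{k+1}^2\le A(k+1)+CM_{k+1}\sum_{t=1}^k\Big(r_t+\frac{M_{k+1}}t\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $M:=M_{k+1}$ and fix $1\le t\le k$. By \eqref{eq:w}, we have $t\,(\bw(t+1)-\bz^*)=t\bu-\bh-\bxi$, where
\[
\bu:=\bw(t)-\bz^*,\qquad\bh:=\frac1\mu\sum_{j=1}^n\bg_j(t),\qquad\bxi:=\frac tn\sum_{j=1}^n\beta_j(t)\be_j(t).
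\]
Since $\bu$, $\bh$ and the $\beta_j(t)$ are $\F_t$-measurable, we have $\E[\bxi\mid\F_t]=\mathbf 0$ and
\begin{equation}\label{eq:expand}
t^2r_{t+1}^2=t^2r_t^2-2t\,\E\langle\bu,\bh\rangle+\|\bh\|^2+\|\bxi\|^2.
\end{equation}
By Lemma~\ref{lem:track} and the Lipschitz condition, $\bh=\nabla F(\bw(t))/\mu+\etab$ with $\|\etab\|\le CM/t$. Strong convexity gives $\langle\bu,\nabla F(\bw(t))\rangle\ge\mu|\bu|^2$, and the Lipschitz condition gives $|\nabla F(\bw(t))|\le C|\bu|$. With Cauchy--Schwarz and \eqref{eq:crude}, these yield
\[
\E\langle\bu,\bh\rangle\ge r_t^2-\frac{CMr_t}t,\qquad\quad\|\bh\|^2\le Cr_t^2+\frac{CM^2}{t^2}\le CM\Big(r_t+\frac Mt\Big).
\]
By Assumption~\ref{asm:noise} and the first two bounds in \eqref{eq:steps},
\[
\|\bxi\|^2\le\frac{t^2}{n^2}\sum_{j=1}^n\sigma_j^2\,\E[\beta_j(t)^2]\le\frac{L_u}{\mu^2}\sum_{j=1}^n\sigma_j^2\,\E[\nu_j(t)]+\frac Ct.
\]
Substitute these three bounds into \eqref{eq:expand}. Since $t^2-2t\le(t-1)^2$ and $M\ge1$, we obtain
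\[
t^2r_{t+1}^2-(t-1)^2r_t^2\le\frac{L_u}{\mu^2}\sum_{j=1}^n\sigma_j^2\,\E[\nu_j(t)]+CM\Big(r_t+\frac Mt\Big).
\]
Sum over $t=1,\dots,k$ and use the last bound in \eqref{eq:steps}.
\end{proof}

The theorem follows by using \eqref{eq:key} twice.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First, inserting \eqref{eq:crude} into \eqref{eq:key} gives $k^2r_{k+1}^2\le CkM_{k+1}^2$. Together with $r_1\le M_1$, this shows that
\begin{equation}\label{eq:gain}
r_k\le CM_k/\sqrt k\qquad(k\ge1).
\end{equation}
By Lemma~\ref{lem:track}, there is then a constant $C_0$ such that $\|\bz_i(k)-\bz^*\|\le C_0M_k/\sqrt k$ for all $i$ and all $k\ge1$. By the definition of $M_{k+1}$,
\[
M_{k+1}\le M_k\max\{1,\,C_0/\sqrt k\}.
\]
The factor equals $1$ for all $k\ge C_0^2$. Hence $\sup_kM_k\le C$, and \eqref{eq:gain} becomes $r_k\le C/\sqrt k$.

Second, inserting these two bounds into \eqref{eq:key} gives $k^2r_{k+1}^2\le A(k+1)+C\sqrt k$. Hence $r_k^2\le A/k+C/k^{3/2}$ for all $k\ge1$. By Lemma~\ref{lem:track} once more,
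\[
\E\,|\bz_i(k)-\bz^*|^2\le\Big(r_k+\frac Ck\Big)^2\le\frac Ak+\frac C{k^{3/2}}.\qedhere
\]
\end{proof}

\subsection{Time-varying graphs}

\citet{sop} remark that their theorem persists on time-varying graphs without losses. So does our proof, since it uses the links only through \eqref{eq:rep} and property (R). Suppose that each awake node sends its shares directly to its current out-neighbors, that none is lost, and that parts (b) and (c) of Assumption~\ref{asm:net} hold. Suppose also that the links used in any $B_0$ consecutive iterations form a strongly connected graph.

Then \eqref{eq:rep} holds by construction, and each share is delivered within $L_d:=L_{\rm del}+L_u-1$ iterations. A token is therefore at a node within $L_d$ iterations. The set of nodes that it occupies with positive probability never shrinks, and it gains a node every $B_0+L_d$ iterations until it contains them all. Any possible sequence of at most $B$ choices has probability at least $n^{-B}$. Thus (R) holds with $B=n(B_0+L_d)$, and Theorems~\ref{thm:push} and~\ref{thm:main} follow as before.

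\section{Conclusions}\label{sec:conc}

The network-independent rate of the RASGP rests on two facts. Tokens forget their origin geometrically fast, which makes the disagreement $O(M_k/k)$. An error of this size is too small either to destabilize stochastic gradient descent or to change its leading term.

We have not tried to optimize the constant in the remainder, which can be very large. Our argument therefore gives no sharp estimate of the time at which the leading term takes over. \citet{pu22} determine this time for synchronous, undirected networks, and it would be interesting to know how it depends on delays, losses and asynchrony.

\end{document}
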